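\documentclass[11pt]{article}
\usepackage{amssymb,amsmath,amsthm,amsfonts}
\usepackage[margin=1.1in]{geometry}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\numberwithin{equation}{section}
\theoremstyle{definition}
\newtheorem{remark}{Remark}[section]

\newcommand{\R}{{\mathbb R}}
\newcommand{\Reg}{{\mathcal R}}
\newcommand{\Ob}{{\mathcal O}}
\newcommand{\step}[1]{\medskip\noindent{\it #1}\par\nopagebreak}

\begin{document}
\title{{\bf Observation estimates and unique continuation at the blow-up time for a semilinear heat equation in $\R^n$}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider the equation $\partial_ty-\Delta y=|y|^{p-1}y$ in $\R^n\times(0,T)$, for any $n\geq1$ and $p>1$. The solutions are observed only at the time $T$, which may be a blow-up time of any type. For initial data in a bounded subset of $L^2\cap L^\infty$ and an equidistributed observation region, we prove observation estimates whose constants involve no bound on the solutions. We then show that two solutions with initial data in $L^2\cap L^\infty$ are identical if their final states agree on a nonempty open set, even when this set is enclosed by the blow-up set. If $(n-2)p<n+2$, this uniqueness holds for all bounded initial data.
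\end{abstract}

\section{Introduction}

Fix $T>0$, $n\geq1$ and $p>1$. We are concerned with the equation
\begin{equation}\label{eq}
\left\{
\begin{array}{ll}
\partial_t y-\Delta y=|y|^{p-1}y,& \textrm{ in } \R^{n}\times(0,T),\\
y(x,0)=y_0(x),& \textrm{ in } \R^{n},
\end{array}
\right.
\end{equation}
where $y_0\in L^\infty(\R^n)$ is real-valued and may change sign. By a solution we mean a mild solution which is bounded on $\R^n\times(0,T')$ for each $T'<T$. Thus $T$ is allowed to be the blow-up time. Equation (\ref{eq}) is the basic model of thermal runaway (see \cite{QS}). Blow-up is of type I if $(T-t)^{1/(p-1)}y$ is bounded, and of type II otherwise. Type II blow-up does occur for some critical and supercritical exponents (see \cite{QS,Sch}).

The state observation problem asks how much of a solution can be recovered from its values on a region $\omega$ at the single time $T$. Phung and Wang \cite{PW} treated semilinear heat equations in bounded convex domains. Zheng and Yu \cite{ZY} obtained observation estimates for the difference of two solutions in $\R^n$, when $\omega$ is equidistributed. For linear equations with bounded potentials, see \cite{DWZ}, and \cite{WZ} for measurable observation regions. In all these approaches the potential must be controlled up to the time of observation. Accordingly, the constants in \cite[Theorem 1.1]{ZY} depend on $\|y_i\|_{L^\infty(\R^n\times(0,T))}$, and \cite[Theorem 1.2]{ZY} takes the required bound from the local existence theory for $p<1+\frac4n$. For (\ref{eq}), this norm is unknown to the observer, and it is infinite at the blow-up time.

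This suggests two questions. Can the bound on the solutions be removed? Does a small piece of the final blow-up profile determine the solution? Classical tools give a partial answer to the second one. Space-like unique continuation \cite{AV,EFV} spreads the equality of two final states through a connected open set on which both solutions remain locally bounded. If this set contains a half-space on which they are bounded, the backward uniqueness theorem of Escauriaza, Seregin and \v{S}ver\'ak \cite{ESS} applies. The argument stops at the blow-up set, and this set can enclose $\omega$: it can be a sphere \cite{GK89} or, for $n=1$, any finite set \cite{Me}. For the mean curvature flow, backward uniqueness from a singular time has been proved when the singularities are isolated and asymptotically conical \cite{DH}. We answer both questions for (\ref{eq}), for initial data in $L^2\cap L^\infty$, with no hypothesis on the singularities.

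\textit{Notation:} $B_\rho(a)$ is the open ball with center $a$ and radius $\rho$, and $B_\rho=B_\rho(0)$. The norm of $L^q(\R^n)$ is $\|\cdot\|_q$, and $\mathcal H^{k}$ is the Hausdorff measure. The regular set $\Reg(y)$ consists of the points $a$ such that $y$ is bounded on $B_\rho(a)\times(0,T)$ for some $\rho>0$. Its complement is the blow-up set. By parabolic regularity, $y$ extends continuously to $\Reg(y)\times(0,T]$, which defines the final state $y(\cdot,T)$ on $\Reg(y)$.

For the quantitative result we need $\omega$ to be equidistributed.
\begin{itemize}
\item[($A_1$)] The set $\omega\subset\R^n$ is open, and there are $L\geq r>0$ such that every ball of radius $L$ contains a ball of radius $r$ lying in $\omega$.
\end{itemize}
\begin{remark}
Up to the value of $L$, this is the condition on $\omega$ used in \cite{ZY}.
\end{remark}

Our first theorem removes the bound on the solutions.
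\begin{theorem}\label{thm1}
Let $n\geq1$, $p>1$, $M>0$, and assume $(A_1)$. Put $T_*=\min\{T/2,\,M(2M)^{-p}\}$. There are $\beta\in(0,1)$ and $C>0$, depending only on $(n,p,L,r,T,M)$, with the following property. Let $y_i$ $(i=1,2)$ be solutions of (\ref{eq}) whose initial data satisfy $\|y_i^0\|_2+\|y_i^0\|_\infty\leq M$, and let
\[
\Ob:=\int_{\omega\cap\Reg(y_1)\cap\Reg(y_2)}\min\big\{1,\,|y_1-y_2|^2(x,T)\big\}\,dx .
\]
$(i)$ We have
\begin{equation}\label{est1}
\int_{\R^n}|y_1-y_2|^2(x,T_*)\,dx\leq C\,\Ob^\beta .
\end{equation}
$(ii)$ If $y_1^0\neq y_2^0$, then
\begin{equation}\label{est2}
\int_{\R^n}|y_1^0-y_2^0|^2\,dx\leq C\exp\Big(C\frac{\|y_1^0-y_2^0\|_{2}^2}{\|y_1^0-y_2^0\|_{H^{-1}(\R^n)}^2}\Big)\,\Ob^\beta .
\end{equation}
\end{theorem}

\begin{remark}
{\it We add some comments.
\begin{itemize}
\item[(a)] Either solution may blow up at the time $T$, at any rate, inside or outside $\omega$. Compared with \cite[Theorem 1.1(ii)]{ZY}, the price is the exponent $\beta$ in (\ref{est2}).
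\item[(b)] Taking logarithms in (\ref{est2}) gives $\|y_1^0-y_2^0\|_{H^{-1}}^2\leq C/|\ln\Ob|$ when $0<\Ob\leq\frac12$. This is the rate of the linear backward heat equation.
\end{itemize}}
\end{remark}

For uniqueness we need no geometric condition on $\omega$. We use one of two assumptions on the initial data.
\begin{itemize}
\item[($A_2$)] $p>1$ is arbitrary, and $y_1^0,y_2^0\in L^2(\R^n)\cap L^\infty(\R^n)$.
\item[($A_3$)] $p>1$, $(n-2)p<n+2$, and $y_1^0,y_2^0\in L^\infty(\R^n)$.
\end{itemize}
The following is the main result of the paper.
\begin{theorem}\label{thm2}
Let $n\geq1$, and assume $(A_2)$ or $(A_3)$. Let $y_i$ $(i=1,2)$ be solutions of (\ref{eq}) with initial data $y_i^0$, and let $\omega\subset\R^n$ be any nonempty open set. If
\begin{equation}\label{agree}
\lim_{t\to T}\big(y_1(x,t)-y_2(x,t)\big)=0\quad\textrm{for each }x\in\omega,
\end{equation}
then $y_1=y_2$ in $\R^n\times[0,T)$.
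\end{theorem}

\begin{remark}
{\it The theorem has the following consequences and limits.
\begin{itemize}
\item[(c)] A local symmetry of the final profile is a global symmetry of the solution. If $y_0$ is as in $(A_2)$ or $(A_3)$, $g$ is an isometry of $\R^n$, and $y(gx,T)=y(x,T)$ on a nonempty open set where both sides are defined, then $y(gx,t)=y(x,t)$ everywhere.
\item[(d)] The final times need not be equal. If two such solutions live on $[0,T_1)$ and $[0,T_2)$ with $T_1\leq T_2$, and their final states are defined and agree on a nonempty open set, then $y_1(\cdot,t)=y_2(\cdot,t+T_2-T_1)$.
\item[(e)] We do not treat bounded domains, nor general bounded data when $(n-2)p\geq n+2$.
\end{itemize}}
\end{remark}

The proof of Theorem \ref{thm2} propagates the decay $|y_1-y_2|\lesssim e^{-c/(T-t)}$, which still makes sense where the final states are undefined. This decay passes through every region with a type I bound, however large its constant. The points without a local type I bound are too few to separate $\R^n$, so we can go around them. Hence the final states agree wherever both are defined, and Theorem \ref{thm1} applies.

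Section 2 states the properties of solutions near the time $T$ that we need. Section 3 contains the local interpolation inequalities, and Section 4 proves the two theorems. The proofs for Section 2 are in Appendix A.

\section{Regularity of the system (\ref{eq}) near the time $T$}

The letters $C,c$ denote positive constants that may change from line to line. We write
\[
m=\frac1{p-1},\qquad \kappa=m^m,\qquad Y(t)=\kappa(T-t)^{-m},\qquad P=\partial_t-\Delta .
\]
The functions $\pm Y$ are solutions of (\ref{eq}). In the similarity variable $\xi\in\R^n$ we use
\[
\mathcal L=\Delta-\tfrac12\,\xi\cdot\nabla,\qquad d\gamma=(4\pi)^{-n/2}e^{-|\xi|^2/4}\,d\xi .
\]
The operator $-\mathcal L$ is self-adjoint and nonnegative in $L^2(d\gamma)$, and
\begin{equation}\label{conj}
-e^{-|\xi|^2/8}\,\mathcal L\,e^{|\xi|^2/8}=-\Delta+\frac{|\xi|^2}{16}-\frac n4 .
\end{equation}

The first result confines the large values of a solution to a controlled number of unit balls.
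\begin{theorem}\label{holes}
Let $M$ and $T_*$ be as in Theorem \ref{thm1}. There are $N_0$ and $M_0$, depending only on $(n,p,T,M)$, such that for each solution $y$ with $\|y_0\|_2+\|y_0\|_\infty\leq M$ there is a set $Z\subset\R^n$ of at most $N_0$ points with
\[
|y(x,t)|\leq M_0\quad\textrm{whenever } t\leq T_* \textrm{ or } \operatorname{dist}(x,Z)\geq1 .
\]
\end{theorem}

Let $\Sigma(y)$ be the closed set of points $a$ such that $(T-t)^my$ is unbounded on $B_\rho(a)\times(0,T)$ for every $\rho>0$.
\begin{theorem}\label{null}
For every $p>1$ and every solution $y$ of (\ref{eq}), $\mathcal H^{n-1}(\Sigma(y))=0$.
\end{theorem}

The next theorem will be used to find regular points in $\omega$.
\begin{theorem}\label{interior}
Let $p>1$, and let $y$ be a solution of (\ref{eq}) whose blow-up set has an interior point. After replacing $y$ by $-y$ if necessary, there is a ball $B$ such that $U:=(T-t)^{m+1}(y-Y)$ satisfies
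\[
|U|\leq C(T-t)^2\quad\textrm{and}\quad|PU|\leq C|U|\qquad\textrm{for } x\in B \textrm{ and } t \textrm{ near } T .
\]
\end{theorem}

We shall also use two known results.
\begin{lemma}\label{known}
$(i)$ {\rm(\cite[Theorem 1]{GK85})} For every $p>1$, the only bounded solutions of $W''-\frac12\xi W'-mW+|W|^{p-1}W=0$ on $\R$ are $0$ and $\pm\kappa$.\\
$(ii)$ {\rm(\cite{GMS})} If $(n-2)p<n+2$, then $(T-t)^my$ is bounded on $\R^n\times(0,T)$ for every solution $y$ of (\ref{eq}).
\end{lemma}

\begin{remark}
Theorem \ref{holes} is a uniform version of the argument of \cite{GK89} for the compactness of the blow-up set. The size of the blow-up set of nonnegative subcritical solutions was estimated in \cite{Ve}. The closest result to Theorem \ref{null} is due to Wang, Wei and Wu \cite{WWW}. They prove the stability of ODE blow-up and a stronger dimension bound when $p$ is supercritical and $2\frac{p+1}{p-1}$ is not an integer. This excludes, for instance, $p=2,3,5$ and the Sobolev exponent. We need all $p$, so Appendix A gives a complete proof. It follows their general plan (dimension reduction, a Liouville theorem, and the selection of a first bad scale), but it does not require the compactness theorem from which their restriction comes.
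\end{remark}

\section{Local interpolation inequalities}

This section is linear. Whenever a differential inequality for $\varphi$ is assumed on a set that includes its final time, $\varphi$ is understood to be bounded and continuous on that set. It is of class $C^{2,1}$, and satisfies the inequality, before the final time.

The first estimate is a two-sphere one-cylinder inequality (compare \cite{EFV,PW,ZY}). We shall use the fact that $A$ does not depend on $K$.
\begin{theorem}\label{local}
For each $\sigma\in(0,1]$ there is $A=A(\sigma)>0$ with the following property. Let $K>0$ and $0<\delta\leq R^2$, and suppose that $|P\varphi|\leq K\delta^{-1}|\varphi|$ in $B_{13R}\times(t_0-\delta,t_0]$. Then, for $t_0-\delta/4\leq t\leq t_0$,
\begin{equation}\label{localest}
\int_{B_{2R}}\varphi^2(x,t)\,dx\leq C(n,\sigma,K)\Big(e^{AR^2/\delta}\int_{B_{\sigma R}}\varphi^2(x,t_0)\,dx+e^{-R^2/(4\delta)}\,\mathbb E\Big),
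\end{equation}
where $\mathbb E=\sup_{t_0-\delta<t'\leq t_0}\int_{B_{13R}}\varphi^2(x,t')\,dx$.
\end{theorem}

In the second estimate, nothing is assumed in $\{x_1\leq\rho\}$ after the time $T_*$.
\begin{theorem}\label{around}
Let $0<T_*<T$ and $K>0$. There are $\Lambda>1$, $C,c>0$ and an interval $J\subset(0,T_*)$ of positive length, depending only on $(n,T,T_*,K)$, with the following property. For $\rho\geq1$ put
\[
D_\rho=\{x:\ |x|<\Lambda\rho,\ x_1>\rho\},\qquad W_\rho=\big(B_{\Lambda\rho}\times(0,T_*)\big)\cup\big(D_\rho\times(0,T]\big).
\]
If $|P\varphi|\leq K|\varphi|$ in $W_\rho$, then
\begin{equation}\label{aroundest}
\int_J\int_{B_\rho}\varphi^2\,dxdt\leq Ce^{-c\rho^2}\iint_{W_\rho}\varphi^2\,dxdt+Ce^{C\rho^2}\int_{D_\rho}\varphi^2(x,T)\,dx .
\end{equation}
\end{theorem}

\begin{remark}
Theorem \ref{around} is a quantitative relative of \cite{ESS}. The idea of joining an interval of regular times to an annulus of regular points is taken from Tao's work on the Navier--Stokes equations \cite{Tao}. Gaussian weights with a moving center, as in the next lemma, are familiar from \cite{EKPV}.
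\end{remark}

Both theorems follow from one Carleman estimate.
\begin{lemma}\label{carleman}
Let $T,h>0$. For $t\in[0,T]$ put $\tau=T+h-t$ and $s=\ln\frac{T+h}{\tau}\in[0,S]$, where $S=\ln\frac{T+h}h$. Let $\ell,b\in C^\infty[0,S]$ satisfy
\begin{equation}\label{convex}
\ell''=\ell/4,\qquad b''+4\ell\ell'\geq0,
\end{equation}
and set
\[
\Psi(x,t)=-\frac{|x|^2}{8\tau}+\ell(s)\frac{x_1}{\sqrt\tau}+b(s).
\]
Let $V$ be a bounded, relatively open subset of $\R^n\times(0,T]$ which contains the compact set $\{(x,t)\in\R^n\times[0,T]:\Psi\geq0\}$. For $\rho\geq1$ put $V_\rho=\{(\rho x,t):(x,t)\in V\}$ and $\Psi_\rho(x,t)=\rho^2\Psi(x/\rho,t)$. If $|P\varphi|\leq K|\varphi|$ in $V_\rho$, then
\[
\iint_{V_\rho}e^{2\Psi_\rho}\varphi^2\leq C\iint_{V_\rho}\varphi^2+C\rho^2\int_{\{x:(x,T)\in V_\rho\}}\big(e^{2\Psi_\rho}\varphi^2\big)(x,T)\,dx,
\]
where $C$ does not depend on $\rho$ or $\varphi$.
\end{lemma}

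\begin{proof}
Choose a smooth $\zeta$, with $0\leq\zeta\leq1$ and compact support in $V$, which equals $1$ near $\{\Psi\geq0\}$. Put $\zeta_\rho(x,t)=\zeta(x/\rho,t)$. Its derivatives are bounded uniformly in $\rho\geq1$. We work in the variables $(\xi,s)$, where $\xi=x/\sqrt\tau$. The measures $d\xi ds$ and $dxdt$ are comparable, and
\[
\tau P=\partial_s-\mathcal L,\qquad \Psi_\rho=-|\xi|^2/8+\rho\ell\xi_1+\rho^2b .
\]
Let $\lambda=K^2(T+h)^2+1$, $\Phi=\Psi_\rho+\lambda s^2$ and $f=e^\Phi\zeta_\rho\varphi$. By (\ref{conj}),
\[
e^\Phi\tau P(\zeta_\rho\varphi)=\mathcal Af+\mathcal Sf,\qquad \mathcal A=\partial_s+2\rho\ell\,\partial_{\xi_1},\qquad \mathcal S=-\Delta+q,
\]
where
\[
q=\frac{|\xi|^2}{16}-\frac n4-\rho^2\ell^2-\rho\ell'\xi_1-\rho^2b'-2\lambda s .
\]
Integration by parts gives
\[
2\int\mathcal Af\,\mathcal Sf\,d\xi=\frac d{ds}\int\big(|\nabla f|^2+qf^2\big)\,d\xi-\int(\mathcal Aq)f^2\,d\xi .
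\]
By (\ref{convex}),
\[
-\mathcal Aq=\rho^2(b''+4\ell\ell')+\rho(\ell''-\ell/4)\xi_1+2\lambda\geq2\lambda .
\]
Moreover, $f=0$ near $s=0$, and $q\geq-C\rho^2$. We integrate over $(0,S')$ and let $S'\to S$, to obtain
\begin{equation}\label{car}
2\lambda\iint f^2\,d\xi ds\leq\iint e^{2\Phi}\tau^2|P(\zeta_\rho\varphi)|^2\,d\xi ds+C\rho^2\int f^2(\xi,S)\,d\xi .
\end{equation}
The derivatives of $\zeta_\rho$ are supported where $\Psi_\rho\leq0$. Hence the first term on the right is at most
\[
2K^2(T+h)^2\iint f^2\,d\xi ds+C\iint_{\operatorname{supp}\zeta_\rho}\big(\varphi^2+|\nabla\varphi|^2\big)\,dxdt .
\]
The first of these terms is absorbed by the left side of (\ref{car}). The second is at most $C\iint_{V_\rho}\varphi^2$, by Caccioppoli's inequality with a second cut-off of the same form. Finally, $e^{2\Psi_\rho}\leq1$ where $\zeta_\rho\neq1$. The lemma follows.
\end{proof}

\begin{proof}[Proof of Theorem \ref{local}]
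By scaling and translation we may take $\delta=t_0=1$ and $R=\rho\geq1$.

\step{Step 1. An estimate at an earlier time.}
In Lemma \ref{carleman} take $T=1$, $\ell=0$ and $b=25s-1$. Choose $h=h(\sigma)\in(0,1]$ so small that
\[
\Psi(x,1)=-\frac{|x|^2}{8h}+25\ln\Big(1+\frac1h\Big)-1\leq0\quad\textrm{for }|x|\geq\sigma .
\]
If $\Psi\geq0$, then $t>0$ and $|x|^2\leq200\tau\ln\frac{1+h}\tau\leq400/e<13^2$. So we may take $V=B_{13}\times(0,1]$. On $B_3\times[\frac12,\frac34]$ we have $\Psi\geq-\frac92+25\ln\frac43-1\geq1$. Therefore the lemma provides $t_1\in[\frac12,\frac34]$ such that
\begin{equation}\label{early}
\int_{B_{3\rho}}\varphi^2(x,t_1)\,dx\leq Ce^{-\rho^2}\mathbb E+Ce^{A'\rho^2}\int_{B_{\sigma\rho}}\varphi^2(x,1)\,dx,
\end{equation}
where $A'=50\ln(1+1/h)$.

\step{Step 2. We return to the final time.}
Let $\zeta(x)=\big(e^{-\frac\rho4(|x|-2\rho)_+}-e^{-\rho^2/4}\big)_+$. This Lipschitz function vanishes outside $B_{3\rho}$, is at least $1-e^{-1/4}$ on $B_{2\rho}$, and satisfies $|\nabla\zeta|^2\leq\frac{\rho^2}8(\zeta^2+e^{-\rho^2/2})$. For $I(t)=\int\zeta^2\varphi^2dx$ we get
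\[
I'\leq2KI+2\int|\nabla\zeta|^2\varphi^2\,dx\leq\Big(2K+\frac{\rho^2}4\Big)I+\frac{\rho^2}4e^{-\rho^2/2}\,\mathbb E .
\]
Thus $I(t)\leq e^{2K+\rho^2/4}\big(I(t_1)+e^{-\rho^2/2}\mathbb E\big)$ for $t\in[t_1,1]$. With (\ref{early}), this proves (\ref{localest}) for $A=A'+\frac14$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{around}]
In Lemma \ref{carleman} take $h=1$, and let $s_*$ be the value of $s$ at $t=T_*$. The function
\[
b_0(s)=\frac{\sinh s_*}{s_*}\,s-\sinh s
\]
vanishes at $0$, is positive on $(0,s_*)$, and is nonpositive for $s\geq s_*$. Choose $c_0>0$ and an interval $J\subset(0,T_*)$ such that $b_0\geq3c_0$ for $t\in J$. Put $\ell=\sinh(s/2)$ and $b=b_0-c_0$. Since $4\ell\ell'=\sinh s=-b''$, condition (\ref{convex}) holds.

Choose $\sigma\in(0,1)$ with $\sigma^2/8+\ell(S)\sigma<c_0$. As $\tau\geq1$, $\ell\geq0$ and $\ell(0)=0$, we have
\[
\Psi\geq c_0\ \textrm{ on }B_\sigma\times J,\qquad \Psi<0\ \textrm{ on }\{t=0\}\cup\{t\geq T_*,\ x_1\leq\sigma\}.
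\]
Also $\Psi<0$ for $|x|\geq\Lambda\sigma$, if $\Lambda$ is large. We apply Lemma \ref{carleman} to
\[
V=\big(B_{\Lambda\sigma}\times(0,T_*)\big)\cup\big((B_{\Lambda\sigma}\cap\{x_1>\sigma\})\times(0,T]\big),
\]
with $\rho/\sigma$ in place of $\rho$. Since $V_{\rho/\sigma}=W_\rho$, this gives (\ref{aroundest}).
\end{proof}

We say that $\varphi$ is {\it flat} at $a\in\R^n$ if there are $\varrho,c,C>0$ such that
\begin{equation}\label{flat}
\int_{B_\varrho(a)}\varphi^2(x,t)\,dx\leq Ce^{-c/(T-t)}\quad\textrm{for }t<T\textrm{ near }T .
\end{equation}
\begin{lemma}\label{flatness}
$(i)$ If $|P\varphi|\leq C|\varphi|$ in $B_\varrho(a)\times(t_1,T]$ for some $t_1<T$, and $\varphi(\cdot,T)=0$ in $B_\varrho(a)$, then $\varphi$ is flat at $a$.\\
$(ii)$ Let $\Omega\subset\R^n$ be open and connected, and let $\varphi\in C^{2,1}(\Omega\times(0,T))$. Suppose that on each compact subset of $\Omega$ there is $C_0$ with
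\begin{equation}\label{typeI}
|P\varphi|\leq\frac{C_0}{T-t}|\varphi|,\qquad|\varphi|\leq C_0(T-t)^{-m}\qquad(0<t<T).
\end{equation}
If $\varphi$ is flat at one point of $\Omega$, then it is flat at every point of $\Omega$.
\end{lemma}

\begin{proof}
For $(i)$, use Theorem \ref{local} with $R=\varrho/13$, $\sigma=1$, $t_0=T$ and $\delta=4(T-t)$.

For $(ii)$, suppose that (\ref{flat}) holds and that $\overline{B_{13R}(a)}\subset\Omega$. Let $\sigma=\min\{1,\varrho/R\}$ and $A=A(\sigma)$. For small $\tau>0$ take
\[
t_0=T-\tau,\qquad\delta=2AR^2\tau/c,
\]
with $c$ as in (\ref{flat}). For $t\leq t_0$ we have $C_0/(T-t)\leq K/\delta$, where $K=2C_0AR^2/c$ does not depend on $\tau$. So (\ref{localest}) gives
\[
\int_{B_{2R}(a)}\varphi^2(x,T-\tau)\,dx\leq C\big(e^{-c/(2\tau)}+\tau^{-2m}e^{-c/(8A\tau)}\big).
\]
Hence $\varphi$ is flat at each point of $B_{2R}(a)$. The radius $R$ was restricted only by the distance from $a$ to $\partial\Omega$. It follows that the set of flat points is both open and closed in $\Omega$.
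\end{proof}

\section{Proof of the main results}

We write $\varphi=y_1-y_2$, so that $|P\varphi|\leq p\max_i|y_i|^{p-1}|\varphi|$. We shall use twice the logarithmic convexity argument of Bardos and Tartar \cite{BT}. Let $v'+\mathsf Av=F$, where $\mathsf A\geq0$ is self-adjoint in a Hilbert space, and let $\chi=\langle\mathsf Av,v\rangle/\|v\|^2$. As long as $v\neq0$, we have $\frac12\|v\|^2\chi'=-\|\mathsf Av-\chi v\|^2+\langle F,\mathsf Av-\chi v\rangle$. Therefore
\begin{equation}\label{BT}
\chi'\leq\frac{\|F\|^2}{2\|v\|^2},\qquad(\ln\|v\|)'\geq-\chi-\frac{\|F\|}{\|v\|}.
\end{equation}

\subsection{Proof of Theorem \ref{thm1}}
\begin{proof}
All constants in this proof depend only on $(n,p,L,r,T,M)$. Let $Z$ be the union of $\{0\}$ and the two sets given by Theorem \ref{holes}. It has at most $N=2N_0+1$ points. Put $d(x)=\operatorname{dist}(x,Z)$ and
\[
G=\big(\R^n\times(0,T_*]\big)\cup\big(\{d>1\}\times(0,T]\big).
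\]
Then $|\varphi|\leq2M_0$ and $|P\varphi|\leq K|\varphi|$ in $G$, where $K=pM_0^{p-1}$.

\step{Step 1. An $L^2$ bound in $G$.}
The energy estimate gives $\|\varphi(t)\|_2\leq C$ for $t\leq T_*$. Let $\zeta=\min\{1,(d-2)_+\}$. For $t<T$,
\[
\frac d{dt}\int\zeta^2\varphi^2\,dx\leq2K\int\zeta^2\varphi^2\,dx+2\int_{\{2\leq d\leq3\}}\varphi^2\,dx .
\]
Since $\{d\leq3\}$ has measure at most $N|B_3|$, Gronwall's inequality and Fatou's lemma give
\begin{equation}\label{apriori}
\int_{\{x:(x,t)\in G\}}\varphi^2(x,t)\,dx\leq C\qquad(0<t\leq T).
\end{equation}

\step{Step 2. The final state away from $Z$.}
For $j\in\mathbb Z^n$ choose $a_j$ with $B_r(a_j)\subset\omega\cap B_L(j)$. Let $R=L+\sqrt n$ and $R_1=14R+1$. The balls $B_R(a_j)$ cover $\R^n$, and the balls $B_{13R}(a_j)$ have bounded overlap. If $B_R(a_j)$ meets $\{d>R_1\}$, then $B_{13R}(a_j)\subset\{d>1\}$, and there $\varphi^2\leq C\min\{1,\varphi^2\}$. We apply Theorem \ref{local} on these balls, with $\sigma=r/R$ and $t_0=T$, and sum over $j$. In this sum the suprema in the definition of $\mathbb E$ must be controlled. To do so, let $\zeta_j$ be a Lipschitz cut-off, equal to $1$ on $B_{13R}(a_j)$, supported in $\overline{B_{14R}(a_j)}$, with $|\nabla\zeta_j|\leq1$. The local energy inequality of Step 1, with $\zeta\zeta_j$ in place of $\zeta$, gives
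\[
\sup_{0<t\leq T}\int\zeta^2\zeta_j^2\varphi^2\,dx\leq C\int_{B_{14R}(a_j)}\varphi^2(x,0)\,dx+C\int_0^T\!\!\int_{B_{14R}(a_j)\cap\{d>1\}}\varphi^2\,dxdt .
\]
By (\ref{apriori}), the right sides have a bounded sum. The set $\{1<d\leq3\}$, on which $|\varphi|\leq2M_0$, meets only a bounded number of the balls. Thus the quantities $\mathbb E$ have a bounded sum, and we obtain
\begin{equation}\label{final}
\int_{\{d>R_1\}}\varphi^2(x,T)\,dx\leq C\big(e^{C/\delta}\,\Ob+e^{-c/\delta}\big)\qquad\textrm{for }0<\delta\leq\min\{1,T\}.
\end{equation}

\step{Step 3. We prove (\ref{est1}).}
Let $\Lambda$ and $J$ be as in Theorem \ref{around}. Let $\rho\geq2R_1$, $\rho_k=(4\Lambda)^k\rho$ and $a\in\R^n$. The $N+1$ annuli
\[
\{x:\ \rho_k/2\leq|x-a|<2\Lambda\rho_k\},\qquad k=0,\dots,N,
\]
are disjoint, so one of them contains no point of $Z$. For that $k$ we have $a+D_{\rho_k}\subset\{d>R_1\}$. Hence (\ref{aroundest}) gives, with $\Lambda_1=\Lambda(4\Lambda)^N$,
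\[
\int_J\int_{B_1(a)}\varphi^2\leq Ce^{-c\rho^2}\iint_{G\cap\{|x-a|<\Lambda_1\rho\}}\varphi^2+Ce^{C\rho^2}\int_{\{d>R_1\}\cap B_{\Lambda_1\rho}(a)}\varphi^2(x,T)\,dx .
\]
We integrate over $a\in\R^n$ and use (\ref{apriori}) and (\ref{final}). Since $\|\varphi(T_*)\|_2\leq C\|\varphi(t)\|_2$ for $t\in J$, we get
\[
\|\varphi(T_*)\|_2^2\leq C\rho^n\Big(e^{-c\rho^2}+e^{C\rho^2}\big(e^{C/\delta}\,\Ob+e^{-c/\delta}\big)\Big).
\]
Take $1/\delta$ to be a sufficiently large fixed multiple of $\rho^2$. With new constants,
\[
\|\varphi(T_*)\|_2^2\leq C\big(e^{-c_1\rho^2}+e^{C_1\rho^2}\Ob\big)\qquad\textrm{for all }\rho\geq2R_1 .
\]
If $\Ob=0$, let $\rho\to\infty$. If $0<\Ob\leq e^{-4(c_1+C_1)R_1^2}$, choose $\rho$ with $e^{-(c_1+C_1)\rho^2}=\Ob$. For larger $\Ob$, use (\ref{apriori}). In each case (\ref{est1}) holds with $\beta=c_1/(c_1+C_1)$.

\step{Step 4. We prove (\ref{est2}).}
As in \cite{PW,ZY}, we apply (\ref{BT}) in $H^{-1}(\R^n)$, with $\mathsf A=1-\Delta$, but only on $[0,T_*]$. Here $\chi=\|\varphi\|_2^2/\|\varphi\|_{H^{-1}}^2\geq1$ and $\|F\|_{H^{-1}}\leq(K+1)\|\varphi\|_2$. So $\chi'\leq C\chi$ and $(\ln\|\varphi\|_{H^{-1}})'\geq-C\chi$ as long as $\varphi\neq0$. It follows that $\varphi(t)\neq0$ on $[0,T_*]$, and that
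\[
\|\varphi(0)\|_2^2=\chi(0)\|\varphi(0)\|_{H^{-1}}^2\leq e^{C\chi(0)}\|\varphi(T_*)\|_2^2 .
\]
Now (\ref{est2}) follows from (\ref{est1}).
\end{proof}

\subsection{Proof of Theorem \ref{thm2}}
\begin{proof}
The first two steps apply to any two solutions with bounded initial data, including $\pm Y$.

\step{Step 1. If $\varphi$ is flat at one point of $\Omega:=\R^n\setminus(\Sigma(y_1)\cup\Sigma(y_2))$, it is flat at every point of $\Omega$.}
The bounds (\ref{typeI}) hold on compact subsets of the open set $\Omega$. By Lemma \ref{flatness}$(ii)$, it suffices to check that $\Omega$ is connected. If $n=1$, then $\Omega=\R$ by Theorem \ref{null}. If $n\geq2$, let $a\neq a'$ be points of $\Omega$. By Theorem \ref{null}, the orthogonal projection of $\R^n\setminus\Omega$ on $(a-a')^\perp$ has measure zero. Thus there are arbitrarily small translates of the segment $[a,a']$ which lie in $\Omega$. So $\Omega$ is connected.

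\step{Step 2. If $(n-2)p<n+2$ and $\varphi$ is flat at some point $a$, then $\varphi=0$.}
By Lemma \ref{known}$(ii)$, (\ref{typeI}) holds on all of $\R^n$. Put $v(\xi,s)=\varphi(a+e^{-s/2}\xi,T-e^{-s})$. Then $|\partial_sv-\mathcal Lv|\leq C_0|v|$. If $v(s_0)\neq0$ for some $s_0$, then (\ref{BT}) in $L^2(d\gamma)$ gives $\|v(s)\|_{L^2(d\gamma)}\geq e^{-Cs^2}$ for large $s$. On the other hand, (\ref{flat}) and (\ref{typeI}) give, with $\tau=e^{-s}$,
\[
\|v(s)\|^2_{L^2(d\gamma)}\leq C\tau^{-n/2}e^{-c/\tau}+C\tau^{-2m}e^{-\varrho^2/(8\tau)} .
\]
These bounds are incompatible. Hence $\varphi=0$.

\step{Step 3. Each $y=y_i$ either equals $\pm Y$ or has a dense regular set.}
Suppose that $\Reg(y)$ is not dense. We may assume that the conclusion of Theorem \ref{interior} holds for $y$ itself. The ball $B$ does not meet $\Sigma(y)$. By Lemma \ref{flatness}$(i)$, $U$ is flat at the center of $B$, and hence so is $y-Y$.

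Under $(A_3)$, Step 2 gives $y=Y$. Under $(A_2)$, Theorem \ref{holes} provides a point of $\Reg(y)$, and by Step 1, $y-Y$ is flat at that point. This is impossible, since $y$ is bounded near it and $Y(t)\to\infty$.

\step{Step 4. Conclusion.}
If both solutions belong to $\{Y,-Y\}$, then (\ref{agree}) shows that they are equal. If exactly one of them does, then (\ref{agree}) fails at a regular point of the other one in $\omega$.

In the remaining case, Step 3 shows that $\omega\cap\Reg(y_1)\cap\Reg(y_2)$ contains a closed ball. On this ball both solutions are bounded and $\varphi(\cdot,T)=0$. By Lemma \ref{flatness}$(i)$, $\varphi$ is flat at its center. Under $(A_3)$, Step 2 finishes the proof. Under $(A_2)$, Step 1 shows that $\varphi$ is flat at every point of $\Reg(y_1)\cap\Reg(y_2)\subset\Omega$. So $\varphi(\cdot,T)=0$ on this whole set. We apply Theorem \ref{thm1} with the observation region $\R^n$. Then $\Ob=0$, and (\ref{est2}) forces $y_1^0=y_2^0$. Hence $y_1=y_2$.
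\end{proof}

\section{Appendix A}

Condition $(A_1)$ plays no role here, and $r$ denotes an arbitrary radius.

\subsection{Proof of Theorem \ref{holes}}

We recall the weighted energy of Giga and Kohn \cite{GK85,GK87}. Let $u$ solve $Pu=|u|^{p-1}u$ in $\R^n\times(t_-,t_+)$ and be bounded on compact time intervals. For a center $z=(a,b)$ with $t_-<b\leq t_+$, put
\[
w(\xi,s)=(b-t)^mu(a+\sqrt{b-t}\,\xi,t),\qquad s=-\ln(b-t).
\]
Then
\begin{equation}\label{weq}
\partial_sw=\mathcal Lw-mw+|w|^{p-1}w .
\end{equation}
Define
\[
E[w]=\int\Big(\frac12|\nabla w|^2+\frac m2w^2-\frac{|w|^{p+1}}{p+1}\Big)d\gamma,\qquad E_z(t)=E[w(\cdot,s)],\qquad c_p=\frac{p-1}{2(p+1)} .
\]
Note that $E[\kappa]=c_p\kappa^{p+1}$, and that $E[\alpha]<E[\kappa]$ for every constant $\alpha>\kappa$. Multiplying (\ref{weq}) by $\partial_sw$ and by $w$, we get
\begin{equation}\label{ident}
\frac d{ds}E[w]=-\int|\partial_sw|^2d\gamma,\qquad\frac14\frac d{ds}\int w^2d\gamma=-E[w]+c_p\int|w|^{p+1}d\gamma .
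\end{equation}
These identities imply the inequality of Merle and Zaag \cite{MZ},
\begin{equation}\label{crit}
c_p\Big(\int w^2d\gamma\Big)^{\frac{p+1}2}\leq E[w].
\end{equation}
Indeed, suppose that it fails at $s_0$. Then $I=\int w^2d\gamma$ satisfies $\frac14I'\geq c_pI^{(p+1)/2}-E[w(s_0)]>0$ for $s\geq s_0$. So $I$ blows up at a finite $s$, which is impossible.

The following $\varepsilon$-regularity lemma is of a standard kind (see \cite{GK89,CDZ}). Write $Q_r(a,b)=\overline{B_r(a)}\times[b-r^2,b]$.
\begin{lemma}\label{eps}
There is $\varepsilon_0=\varepsilon_0(n,p)>0$ with the following property. Let $z_0=(a_0,b_0)$ and $t_-<t_1<b_0-r^2<b_0<t_+$. If $E_z(t_1)\leq\varepsilon_0$ for all $z\in Q_r(z_0)$, then $|u(z_0)|\leq(2/r)^{2m}$.
\end{lemma}
\begin{proof}
Suppose that $|u(z_0)|>(2/r)^{2m}$. Let $\sigma\in[0,r]$ maximize $(r-\sigma)^{2m}\max_{Q_\sigma(z_0)}|u|$, and let the inner maximum be $|u(z)|=\lambda^{-2m}$, with $z=(a,b)$. Then $\lambda<(r-\sigma)/2$. Hence $|u|\leq4^m\lambda^{-2m}$ on $Q_\lambda(z)\subset Q_{\sigma+\lambda}(z_0)$. By scaling and interior estimates, $|u|\geq\frac12\lambda^{-2m}$ on $Q_{\vartheta\lambda}(z)$ for some $\vartheta=\vartheta(n,p)\in(0,1)$. At the time $t=b-\vartheta^2\lambda^2>t_1$, the function $w$ with center $z$ thus satisfies $|w|\geq\frac12\vartheta^{2m}$ on $B_1$. By (\ref{ident}) and (\ref{crit}), $E_z(t_1)\geq E_z(t)\geq c(n,p)>0$. This is a contradiction if $\varepsilon_0<c(n,p)$.
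\end{proof}

\begin{proof}[Proof of Theorem \ref{holes}]
Comparison with the ordinary differential equation gives $|y|\leq2M$ for $t\leq T_*$. With $t_1=T_*/2$, Duhamel's formula then gives $\|y(t_1)\|_{H^1}\leq C$. Let
\[
g(a)=\int\big(|\nabla y|^2+y^2\big)(x,t_1)\,e^{-|x-a|}\,dx .
\]
We have $\int g\leq C$ and $g(a')\leq e^{|a-a'|}g(a)$. Also $E_{(a,b)}(t_1)\leq Cg(a)$ for $3T_*/4\leq b\leq T$. Take $r=\min\{1,\sqrt{T_*}/2\}$. By Lemma \ref{eps}, there is $\delta=\delta(n,p,T,M)>0$ such that $|y(a,t)|\leq(2/r)^{2m}$ whenever $g(a)<\delta$ and $T_*\leq t<T$.

Let $Z$ be a maximal subset of $\{g\geq\delta\}$ whose points are at mutual distance at least $1$. The balls $B_{1/2}(a)$, $a\in Z$, are disjoint, and the integral of $g$ over each is at least $c\delta$. So $Z$ has at most $C/\delta$ points. By maximality, $g(x)<\delta$ when $\operatorname{dist}(x,Z)\geq1$.
\end{proof}

\subsection{Proof of Theorem \ref{null}}

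Let $y$ be any solution of (\ref{eq}). Since $y$ and $\nabla y$ are bounded at the time $T/2$, we have $0\leq E_{(a,T)}(t)\leq C$ for all $a\in\R^n$ and $t\geq T/2$. Put
\[
\Theta(a)=\lim_{t\to T}E_{(a,T)}(t),\qquad\mathcal D(a,\tau)=E_{(a,T)}(T-\tau)-\Theta(a).
\]
Then $\mathcal D(a,\tau)$ decreases to $0$ as $\tau\downarrow0$.

A {\it rescaled sequence} is a sequence of the form
\[
u_k(x,t)=r_k^{2m}y(a_k+r_kx,\,T+r_k^2t),\qquad a_k\in\R^n,\quad r_k\to0 .
\]
Let $e_k=\frac12|\nabla u_k|^2+\frac1{p+1}|u_k|^{p+1}$. By (\ref{ident}) and (\ref{crit}), the integrals
\[
\int_s^{s+1}\!\!\int\big(|\partial_sw|^2+|\nabla w|^2+|w|^{p+1}\big)\,d\gamma\,ds'
\]
are bounded uniformly in the center $(a,T)$ and in $s\geq-\ln(T/2)$. Hence, for each compact interval $I\subset(-\infty,0)$ and all large $k$,
\begin{equation}\label{morrey}
\sup_{x_0\in\R^n}\int_I\int_{B_1(x_0)}\big(|\partial_tu_k|^2+e_k\big)\,dxdt\leq C(I).
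\end{equation}
We pass to subsequences without changing notation. In particular, we assume that $e_k\,dxdt$ converges weakly to a Radon measure $\mu$ on $\R^n\times(-\infty,0)$.

\begin{lemma}\label{density}
Let $t_0\leq0$. Suppose that $\mu(B\times(t_0-1,t_0))\leq C|B|$ for every Borel set $B\subset\R^n$. Then there is $r>0$ such that, for each $R$ and all large $k$,
\[
|u_k(x,t)|\leq(2/r)^{2m}\quad\textrm{if }|x|\leq R,\ |t-t_0|\leq r^2,\ t<0 .
\]
\end{lemma}
\begin{proof}
Let $r<1/2$, $x_0\in\R^n$ and $I_r=[t_0-4r^2,t_0-3r^2]$. Consider the centers $z=(a,b)$ with $|a-x_0|\leq2r$, $|b-t_0|\leq2r^2$ and $b<0$. For $t\in I_r$ we have $r^2\leq b-t\leq6r^2$. So the energies of $u_k$ satisfy
\[
E_z(t)\leq C\big(X_k(t)+X_k(t)^{\frac2{p+1}}\big),\qquad X_k(t):=r^{4m+2-n}\int e_k(x,t)\,e^{-|x-x_0|/r}\,dx .
\]
The tails of the last integral are controlled by (\ref{morrey}). Therefore
\[
\limsup_{k\to\infty}\frac1{r^2}\int_{I_r}X_k\,dt\leq r^{4m-n}\int_{\R^n\times I_r}e^{-|x-x_0|/r}\,d\mu\leq Cr^{4m}.
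\]
Fix $r$ small, independently of $x_0$. For large $k$ there is then a time $t\in I_r$ at which $E_z(t)\leq\varepsilon_0$ for all these centers. Lemma \ref{eps} gives the bound for $|x-x_0|\leq r$. Finitely many such balls cover $\overline{B_R}$.
\end{proof}

The next lemma is a cone-splitting argument, as in the stratification theory of \cite{Wh}.
\begin{lemma}\label{split}
Let $u_k$ be a rescaled sequence. Let $\xi_k^0=0$, and let $\xi_k^j\to\xi^j$ $(1\leq j\leq n-1)$, where $\xi^1,\dots,\xi^{n-1}$ are linearly independent. Suppose that
\[
\mathcal D(a_k+r_k\xi_k^j,\,\lambda r_k^2)\to0\qquad\textrm{for all }\lambda>0\textrm{ and }0\leq j\leq n-1 .
\]
Then a subsequence of $u_k$ converges in $C^{2,1}_{loc}(\R^n\times(-\infty,0))$ to $\alpha|t|^{-m}$, where $\alpha\in\{0,\kappa,-\kappa\}$.
\end{lemma}
\begin{proof}
By the first identity in (\ref{ident}),
\begin{equation}\label{selfsim}
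t\partial_tu_k+mu_k+\tfrac12(x-\xi_k^j)\cdot\nabla u_k\to0\quad\textrm{in }L^2_{loc}(\R^n\times(-\infty,0)).
\end{equation}
Subtract these relations and use (\ref{morrey}). After a rotation, we get $\partial_iu_k\to0$ in $L^2_{loc}$ for $i<n$.

For $u=u_k$ and $1\leq i\leq n$, the equation gives
\begin{align}
\partial_i\Big(\frac12|\nabla u|^2-\frac{|u|^{p+1}}{p+1}\Big)&=\operatorname{div}(\partial_iu\,\nabla u)-\partial_iu\,\partial_tu,\label{stress}\\
\partial_i\big(|\nabla u|^2-|u|^{p+1}\big)&=-P(u\,\partial_iu).\nonumber
\end{align}
If $i<n$, the right sides tend to $0$ as distributions. Since $p\neq1$, $e_k$ is a linear combination of the two expressions differentiated on the left. Thus $\partial_i\mu=0$ for $i<n$. For $i=n$, (\ref{stress}) can be written as
\[
\partial_ne_k=\partial_nu\,\partial_tu+\sum_{i<n}\Big(\partial_n\big((\partial_iu)^2\big)-\partial_i(\partial_iu\,\partial_nu)\Big),
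\]
and the sum tends to $0$ as a distribution. By (\ref{morrey}), $\partial_n\mu$ is a signed Radon measure, whose mass on $B_1(x_0)\times I$ is bounded uniformly in $x_0$.

Let $0\leq\zeta\in C_0^\infty(-\infty,0)$ and $\mu_\zeta(B)=\int_{B\times(-\infty,0)}\zeta(t)\,d\mu$. We have shown that $\mu_\zeta=dx_1\cdots dx_{n-1}\otimes\bar\mu$, where $\bar\mu$ and its derivative are measures on $\R$ with uniformly bounded mass on unit intervals. Hence $\bar\mu$ has a bounded density. So Lemma \ref{density} applies at every $t_0<0$.

By interior estimates, a subsequence of $u_k$ converges in $C^{2,1}_{loc}$ to a solution $u_\infty$, and $u_\infty(\cdot,-1)$ is bounded on $\R^n$. This solution does not depend on $x_1,\dots,x_{n-1}$. By (\ref{selfsim}) with $j=0$, it has the form $|t|^{-m}W(x_n/\sqrt{|t|})$. Lemma \ref{known}$(i)$ finishes the proof.
\end{proof}

We next prove a Liouville type lemma, related to the theorems of \cite{MZ,WWW}. Its proof uses the auxiliary function of Friedman and McLeod \cite{FM}.
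\begin{lemma}\label{liouville}
There is $\eta=\eta(n,p)\in(0,1)$ with the following property. If $w$ solves (\ref{weq}) in $\R^n\times(-\infty,0]$ and $|w|\leq w(0,0)=\kappa+\eta$, then $w(\cdot,0)\equiv\kappa+\eta$.
\end{lemma}
\begin{proof}
Let $u(x,t)=|t|^{-m}w(x/\sqrt{|t|},-\ln|t|)$ for $t\leq-1$. Interior estimates for $u$ and $\nabla u$ show that the solutions with $|w|\leq\kappa+1$ have uniformly bounded $\xi$-derivatives up to order three, and that they form a compact family in $C^{2,1}_{loc}(\R^n\times(-\infty,0])$. The energy is continuous on this family. Put $K_0=p(\kappa+1)^{p-1}$, and fix $R$ with $R^2/16-n/4\geq K_0+1$.

\step{Step 1. If $\eta$ is small, then $w\geq\kappa/2$ and $|\Delta w|\leq w^p/2$ in $B_{R+1}\times(-\infty,0]$.}
Let $w_k$ satisfy the hypotheses with $\eta_k\to0$. Every limit of $w_k$ is at most $\kappa$ and equals $\kappa$ at $(0,0)$. By the strong maximum principle it is identically $\kappa$. So $E[w_k(0)]\to E[\kappa]$. Averaging the second identity in (\ref{ident}) over long intervals, we find
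\[
\lim_{s\to-\infty}E[w_k(s)]\leq c_p(\kappa+\eta_k)^{p+1},
\]
and the right side also tends to $E[\kappa]$. Hence $\int_{-\infty}^0\int|\partial_sw_k|^2d\gamma\,ds\to0$.

Consequently, for any $s_k\leq0$, every limit $W$ of $w_k(\cdot,s_k+\cdot)$ is a stationary solution with $|W|\leq\kappa$. Then $\int|\nabla W|^2d\gamma=\int W^2(|W|^{p-1}-m)\,d\gamma\leq0$, so $W\in\{0,\pm\kappa\}$. Thus $w_k(0,s)$ is close to $\{0,\pm\kappa\}$, uniformly in $s\leq0$. By continuity in $s$, it is close to $\kappa$. So every such limit $W$ equals $\kappa$. This means that $w_k(\cdot,s)\to\kappa$ in $C^2(\overline{B_{R+1}})$ uniformly in $s\leq0$, which proves the claim.

\step{Step 2. An inequality in $B_R$ extends to $\R^n$.}
Fix $\eta$ as in Step 1, and put
\[
\theta=\inf_{B_R\times(-\infty,0]}\Big(1+\frac{\Delta w}{w^p}\Big)\geq\frac12,\qquad H=\theta|w|^p-\Delta w-|w|^{p-1}w .
\]
Then $H\leq0$ in $B_R\times(-\infty,0]$. In the original variables, $H=|t|^{pm}(\theta|u|^p-\partial_tu)$. We have $P\partial_tu=p|u|^{p-1}\partial_tu$ and, by convexity, $P|u|^p\leq p|u|^{p-1}|u|^p$ weakly. Therefore
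\begin{equation}\label{sub}
\partial_sH-\mathcal LH-p(|w|^{p-1}-m)H\leq0
\end{equation}
weakly. Where $w>0$, the left side equals $-\theta p(p-1)w^{p-2}|\nabla w|^2$.

We test (\ref{sub}) with $H_+$. By (\ref{conj}), $\int|\nabla H_+|^2d\gamma\geq\int(\frac{|\xi|^2}{16}-\frac n4)H_+^2\,d\gamma$. Since $H_+=0$ in $B_R$, this gives
\[
\frac12\frac d{ds}\int H_+^2\,d\gamma\leq-\int|\nabla H_+|^2d\gamma+K_0\int H_+^2\,d\gamma\leq-\int H_+^2\,d\gamma .
\]
The integral $\int H_+^2d\gamma$ is bounded on $(-\infty,0]$, so it vanishes. Thus $H\leq0$ everywhere.

\step{Step 3. We have $\theta=1$.}
Take a minimizing sequence $(\xi_k,s_k)$ for $\theta$. Let $\tilde w$ be a limit of $w(\cdot,s_k+\cdot)$, and let $\tilde H$ be the corresponding function. Then $\tilde H\leq0$, and $\tilde H$ vanishes at a point of $\overline{B_R}\times\{0\}$. In $B_{R+1}\times(-\infty,0]$ the function $\tilde w$ is positive and smooth. By (\ref{sub}) and the strong maximum principle, $\tilde H=0$ there. The formula after (\ref{sub}) then gives $\nabla\tilde w=0$ there, so $0=\tilde H=(\theta-1)\tilde w^p$.

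Hence $\theta=1$, and Step 2 yields $\Delta w\geq|w|^p-|w|^{p-1}w\geq0$. The subharmonic function $w(\cdot,0)$ attains its maximum at $0$, so it is constant.
\end{proof}

\begin{lemma}\label{stable}
Let $\eta$ be as in Lemma \ref{liouville}. Suppose that a rescaled sequence $u_k$ converges to $\alpha|t|^{-m}$, locally uniformly in $\R^n\times(-\infty,0)$, where $|\alpha|\leq\kappa$. Then $|u_k|<(\kappa+\eta)|t|^{-m}$ in $B_1\times[-1,0)$ for large $k$. In particular, $a_k\notin\Sigma(y)$ for large $k$.
\end{lemma}
\begin{proof}
Let
\[
F_k=\big\{(x,\tau)\in\overline{B_2}\times(0,1]:\ |u_k(x,-\tau)|\geq(\kappa+\eta)\tau^{-m}\big\}.
\]
Suppose that, along a subsequence, $F_k$ contains a point $(x_k,\tau_k)$ with $|x_k|<1$. By the convergence of $u_k$, $\epsilon_k:=\sup_{F_k}\tau^{1/4}\to0$. The function $\sqrt\tau-\epsilon_k|x-x_k|$ attains its maximum over $F_k$, because the set where it is at least $\sqrt{\tau_k}$ is compact. Let $(\hat x_k,\hat\tau_k)$ be a maximum point. Then $|\hat x_k-x_k|\leq\epsilon_k$, and
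\begin{equation}\label{pick}
\sqrt\tau\leq\sqrt{\hat\tau_k}+\epsilon_k|x-\hat x_k|\qquad\textrm{for all }(x,\tau)\in F_k .
\end{equation}

The functions $v_k(x,t)=\hat\tau_k^m\,u_k(\hat x_k+\sqrt{\hat\tau_k}\,x,\,\hat\tau_kt)$ form another rescaled sequence, and $|v_k(0,-1)|\geq\kappa+\eta$. By (\ref{pick}), on each compact subset of $\R^n\times(-\infty,-1)$ we have $|v_k|<(\kappa+\eta)|t|^{-m}$ for large $k$. So a subsequence converges there, in $C^{2,1}_{loc}$, to a solution $v$ with $|v|\leq(\kappa+\eta)|t|^{-m}$. The gradient of $v$ is bounded, so the limit measure of $v_k$ has bounded density in $\{t<-1\}$. By Lemma \ref{density} with $t_0=-1$, the convergence holds in $C^{2,1}_{loc}(\R^n\times(-\infty,-1])$.

Let $w_k$ and $w$ correspond to $v_k$ and $v$, with center $(0,0)$. Then $|w|\leq|w(0,0)|=\kappa+\eta$ for $s\leq0$. By Lemma \ref{liouville}, applied to $w$ or $-w$, the function $w(\cdot,0)$ is one of the constants $\pm(\kappa+\eta)$.

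Each $w_k$ satisfies (\ref{crit}). We integrate this inequality over $s\in(-\delta,0)$ and let $k\to\infty$, using (\ref{morrey}) to control the Gaussian tails. Then we divide by $\delta$ and let $\delta\to0$. The result is
\[
c_p(\kappa+\eta)^{p+1}\leq E[\kappa+\eta]<E[\kappa]=c_p\kappa^{p+1},
\]
which is a contradiction.
\end{proof}

\begin{proof}[Proof of Theorem \ref{null}]
If $n=1$, Lemmas \ref{split} and \ref{stable} apply with $a_k=a$ for any $a\in\R$. So $\Sigma(y)$ is empty.

Let $n\geq2$, and suppose that $\mathcal H^{n-1}(\Sigma(y))>0$. By Frostman's lemma, $\Sigma(y)$ carries a nonzero finite Radon measure $\nu$ with $\nu(B_r(a))\leq r^{n-1}$ for all $a$ and $r$. By Egorov's theorem, there is a compact set $\Gamma\subset\Sigma(y)$ with $\nu(\Gamma)>0$ on which $\mathcal D(\cdot,\tau)\to0$ uniformly as $\tau\to0$.

If $\Gamma\cap B_r(a)$ lies within distance $\vartheta r$ of an affine plane of dimension $n-2$, where $\vartheta\in(0,1)$, then it is covered by $C_n\vartheta^{2-n}$ balls of radius $\vartheta r$ with centers in $\Gamma$. Fix $\vartheta$ with $C_n\vartheta<1$. If such a plane existed for all $a\in\Gamma$ and all small $r$, then $j$ iterations would give $\nu(\Gamma)\leq C(C_n\vartheta)^j$ for every $j$, which is false. So there are $a_k\in\Gamma$ and $r_k\to0$ for which no such plane exists.

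We can then choose $\xi_k^1,\dots,\xi_k^{n-1}\in B_1$ successively, so that $a_k+r_k\xi_k^j\in\Gamma$ and each $\xi_k^j$ is at distance at least $\vartheta$ from the span of the preceding ones. A subsequence satisfies the hypotheses of Lemma \ref{split}. By Lemma \ref{stable}, $a_k\notin\Sigma(y)$ for some $k$. This contradicts $a_k\in\Gamma$.
\end{proof}

\subsection{Proof of Theorem \ref{interior}}
\begin{proof}
Let $B'$ be an open ball contained in the blow-up set.

\step{Step 1. Convergence to $\kappa$ near one point.}
The function $\Theta$ is a pointwise limit of continuous functions. By Baire's theorem, it is continuous at some $a_0\in B'$. For each $\tau_0\in(0,T)$, monotonicity gives
\[
\limsup_{(a,\tau)\to(a_0,0)}\mathcal D(a,\tau)\leq\mathcal D(a_0,\tau_0).
\]
So $\mathcal D(a,\tau)\to0$ as $(a,\tau)\to(a_0,0)$. Thus Lemma \ref{split} applies to every rescaled sequence with $a_k\to a_0$. If $\alpha=0$, then $\mu=0$, and Lemma \ref{density} with $t_0=0$ gives $a_k\in\Reg(y)$ for large $k$. This is impossible, since $a_k\in B'$. Hence $(T-t)^m|y(x,t)|\to\kappa$ as $(x,t)\to(a_0,T)$. The sign of $y$ is then constant near $(a_0,T)$, and we may assume that
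\[
\psi:=(T-t)^my-\kappa\to0\quad\textrm{as }(x,t)\to(a_0,T).
\]
We have $U=(T-t)\psi$. Since $p\kappa^{p-1}-m=1$, wherever $|\psi|\leq\kappa/2$ we get
\begin{equation}\label{quad}
|PU|=\big|(\kappa+\psi)^p-m(\kappa+\psi)-\psi\big|\leq C\psi^2 .
\end{equation}

\step{Step 2. A decay estimate.}
We claim that there are $\lambda>0$ and $\delta_0\in(0,\kappa/2)$ such that, for $a\in\R^n$ and $0<\tau<T$,
\begin{equation}\label{decay}
\mathcal N:=\sup_{B_{\lambda\sqrt\tau}(a)\times[T-\tau,T)}|\psi|\leq\delta_0\quad\Longrightarrow\quad|\psi(a,T-\tau/2)|\leq\mathcal N/2 .
\end{equation}
Otherwise there are counterexamples $(a_k,\tau_k)$ with $\lambda=k$ and $0<\mathcal N_k\leq1/k$. On $B_k\times(-1,0)$ put
\[
U_k(x,t)=\frac{U(a_k+\sqrt{\tau_k}\,x,\,T+\tau_kt)}{\tau_k\,\mathcal N_k}.
\]
Then $|U_k|\leq|t|$ and $|U_k(0,-\frac12)|\geq\frac14$, while $|PU_k|\leq C\mathcal N_k$ by (\ref{quad}). A subsequence converges locally uniformly to a caloric function $U_\infty$ on $\R^n\times(-1,0)$, with $|U_\infty|\leq|t|$ and $U_\infty(0,-\frac12)\neq0$. The bound implies $e^{\Delta/2}U_\infty(\cdot,-\frac12)=0$. But $e^{\Delta/2}$ is injective on $L^\infty(\R^n)$, as the Fourier transform shows. This contradiction proves (\ref{decay}).

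\step{Step 3. Iteration.}
Choose $R_0>0$ and $\tau_0\in(0,T)$ such that $|\psi|\leq\delta_0$ on $B_{R_0}(a_0)\times[T-\tau_0,T)$ and $\lambda\sum_{j\geq0}\sqrt{2^{-j}\tau_0}<R_0/2$. Put $R_{j+1}=R_j-\lambda\sqrt{2^{-j}\tau_0}$. By (\ref{decay}) and induction,
\[
|\psi|\leq2^{-j}\delta_0\quad\textrm{on }B_{R_j}(a_0)\times[T-2^{-j}\tau_0,T).
\]
Hence $|\psi|\leq C(T-t)$ in $B:=B_{R_0/2}(a_0)$ for $t\geq T-\tau_0$. Therefore $|U|\leq C(T-t)^2$ there, and (\ref{quad}) gives $|PU|\leq C(T-t)|\psi|=C|U|$.
\end{proof}

\end{document}
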